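\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{cor}[theorem]{\bf Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\me}{\bar e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Limits on Edge Augmentation in Undirected Laplacian Networks under a Strong Structural Controllability Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

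\begin{abstract}
In this paper, we ask how dense an undirected Laplacian network with $n$ nodes and $m$ leaders can be if its controllable subspace has dimension at least $\delta$ for all positive edge weights. The answer limits every edge augmentation method that preserves strong structural controllability (SSC). When the dimension is certified by distances to leaders, we show that the least number of missing edges is exactly $\Psi=\binom{\delta-m}{2}+(n-\delta)\max\{\delta-2m-1,0\}$. We then replace the certificate by the true dimension. For $\delta=n$ and every $m<n$, the minimum is still exactly $\Psi$. For fixed $m$ and $n\to\infty$, it is $(1-o(1))\Psi$, uniformly over $2m+2\le\delta\le n$. The proofs use non-2-colorable hypergraphs and a construction of weights that make many eigenvalues multiple at once. Finally, for networks whose distances certify complete controllability, we solve the edge augmentation problem exactly, and show that distance preserving algorithms lose a factor tending to $m$ in the worst case.
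\end{abstract}

\section{Introduction}
A network of diffusively coupled agents can be steered by injecting signals at a few nodes, called leaders. Since coupling strengths are seldom known exactly, it is natural to measure controllability by the smallest dimension of the controllable subspace over all positive edge weights. This number is the dimension of strong structural controllability (SSC). It competes with robustness: extra edges reduce the effect of noise and failures, but they can also reduce this dimension \cite{tradeoff}.

Abbas, Shabbir, Jaleel and Koutsoukos \cite{source} posed the problem of adding as many edges as possible to a network while keeping its dimension of SSC at least $\delta$. Their algorithms do not work with the dimension itself. They preserve a set of distances that certifies a lower bound on it \cite{distances}. This certificate can be very weak. For instance, join every node of a path to one extra node, and let that node and an end of the path be the leaders. The network is controllable for all weights, but its diameter is two, so distances certify only a bounded dimension. Dense graphs tend to have short distances, so one might expect a better certificate to permit much denser networks.

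In this paper, we show that for a fixed number of leaders it does not. The densest networks certified by distances are, to leading order, the densest that exist. Our main contributions are:
\begin{itemize}
\item For all $1\le m<\delta\le n$, we find the least number $\Psi$ of missing edges in a network with $n$ nodes and $m$ leaders whose distances certify dimension $\delta$.
\item We prove that a network that is controllable for all positive weights has at most $mn-\binom{m+1}{2}$ edges, whether or not its leaders form a zero forcing set. Thus $\Psi$ is exact for the true dimension when $\delta=n$.
\item For fixed $m$ and $n\to\infty$, we prove that true dimension $\delta$ requires $(1-o(1))\Psi$ missing edges, uniformly over $2m+2\le\delta\le n$. In particular, dimension $2m+1$ costs a bounded number of edges, whereas dimension $2m+2$ costs $(1-o(1))n$.
\item For inputs whose distances certify $\delta=n$, we solve the problem of \cite{source} exactly. On these inputs, its algorithms can be improved by a factor tending to $m$, and by no more.
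\end{itemize}

The closest earlier results concern certificates or larger classes of matrices. Edge-maximal completely controllable networks were built from distances in \cite{tradeoff} and from zero forcing in \cite{patel}. They have $mn-\binom{m+1}{2}$ edges, and their maximality refers to the certificate. For directed networks, \cite{directed} gives the exact optimum when the zero forcing bound is preserved, and \cite{mousavi} bounds the edge additions that preserve controllability of a whole zero/nonzero pattern class. Zero forcing characterizes controllability of such classes \cite{zf}, but it is not necessary for positively weighted Laplacians. These results therefore do not bound the optimum of the problem in \cite{source}. For that, one has to construct bad weights on an arbitrary graph with too many edges. Our construction builds on the transversality method of Colin de Verdi\`ere \cite{cdv}, developed for eigenvalue multiplicities in \cite{barrett} and for weighted Laplacians in \cite{catral}. Our main addition is a way to contract a whole matching at a cost independent of its size.

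Section \ref{sec:prelim} states the problem and the main theorem, whose three parts are proved in Sections \ref{sec:pmi}--\ref{sec:partial}. Section \ref{sec:eval} evaluates the algorithms of \cite{source} against the optimum, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Description}
\label{sec:prelim}
\subsection{Notations}
Graphs $\G=(\V,\E)$ are simple and undirected, and $n=|\V|$. We write $\N_v$ for the neighborhood of $v$ and $d(u,v)$ for the distance. A \emph{non-neighbor} of $v$ is a node outside $\N_v\cup\{v\}$. The number of \emph{missing edges} is $\me(\G)=\binom n2-|\E|$. A \emph{network} is a connected graph with a set $\V_\ell$ of $m\ge1$ leaders. Other graphs need not be connected. We put $x_+=\max\{x,0\}$.

\subsection{Strong Structural Controllability}
For positive edge weights $w$, the network evolves by
\[
\dot x=-\LL_wx+\B u,
\]
where $\LL_w$ is the weighted Laplacian and the columns of $\B$ are the indicator vectors of the leaders. The \emph{dimension of SSC} is
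\[
\gamma(\G)=\min_{w>0}\operatorname{rank}\,[\,\B\;\;\LL_w\B\;\cdots\;\LL_w^{n-1}\B\,].
\]

\begin{definition}(\emph{PMI sequence})
A sequence of nodes $v_1,\dots,v_\delta$ is \emph{pseudo-monotonically increasing (PMI)} if each $v_i$ can be assigned a leader $\ell$, its \emph{witness}, with $d(\ell,v_i)<d(\ell,v_j)$ for all $j>i$.
\end{definition}

\begin{theorem}\cite{distances}
\label{thm:known}
A network with a PMI sequence of length $\delta$ has $\gamma(\G)\ge\delta$.
\end{theorem}

In \emph{zero forcing}, the leaders start black and the other nodes white. A black node with exactly one white neighbor may force that neighbor to become black. If all nodes can be made black, the leaders form a \emph{zero forcing set}, and then $\gamma(\G)=n$ \cite{zf}.

\subsection{Problem Description and Main Result}
The \emph{edge augmentation problem} of \cite{source} takes a network with $\gamma\ge\delta$. It asks for a supergraph with the same nodes and leaders that has $\gamma\ge\delta$ and as many edges as possible. We study the best outcome that any input and any method can produce.

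\begin{definition}[Problem]
Determine $f(n,m,\delta)$, the least value of $\me(\G)$ over all networks with $n$ nodes, $m$ leaders and $\gamma(\G)\ge\delta$.
\end{definition}

\begin{theorem}
\label{thm:main}
For $1\le m<\delta\le n$, let
\[
\Psi(n,m,\delta)=\binom{\delta-m}{2}+(\delta-2m-1)_+\,(n-\delta).
\]
\begin{enumerate}
\item[(i)] The least value of $\me(\G)$ over networks with $n$ nodes, $m$ leaders and a PMI sequence of length $\delta$ is $\Psi(n,m,\delta)$. Hence $f\le\Psi$.
\item[(ii)] $f(n,m,n)=\Psi(n,m,n)=\binom{n-m}{2}$.
\item[(iii)] For every $m$ and $\eps>0$ there is $n_0$ such that
\[
f(n,m,\delta)\ge(1-\eps)\,\Psi(n,m,\delta)
\]
whenever $n\ge n_0$ and $2m+2\le\delta\le n$.
\end{enumerate}
\end{theorem}

For fixed $m$ and fixed $\delta\ge2m+2$, this gives $f=(\delta-2m-1+o(1))n$. For fixed $m$ and $\delta/n\to c$, the largest possible edge density tends to $(1-c)^2$, as it does with a single leader. In the range $\delta\le2m+1$, which (iii) omits, $f\le\binom{m+1}{2}$ for all $n$.

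\section{Densest Networks Certified by Distances}
\label{sec:pmi}
We first describe the extremal network. Take nodes $1,\dots,\delta$, join $i$ and $j$ when $0<|i-j|\le m$, and let $1,\dots,m$ be the leaders. This band graph appears in \cite{tradeoff,patel}. Now add $n-\delta$ copies of node $m+1$, adjacent to one another and to the nodes $1,\dots,\min\{\delta,2m+1\}$. For $m=1$, the result is a clique chain.

\emph{Proof of Theorem \ref{thm:main}(i):}
The band misses $\binom{\delta-m}{2}$ edges, and each copy misses $(\delta-2m-1)_+$ more. The copies do not change distances between band nodes. Give node $j\le\delta$ the witness $i\le m$ with $i\equiv j\pmod m$. For $j<j'\le\delta$,
\[
d(i,j)=(j-i)/m<\lceil (j'-i)/m\rceil=d(i,j').
\]
So $1,\dots,\delta$ is a PMI sequence, and $f\le\Psi$ by Theorem \ref{thm:known}.

Conversely, let $v_1,\dots,v_\delta$ be a PMI sequence in any network. Nodes with the same witness have different distances from it. If $v_i$ has witness $\ell$ and is adjacent to a later node $v_j$, then $d(\ell,v_i)=d(\ell,v_j)-1$. Hence $v_j$ has at most $m$ earlier neighbors, and at least $\sum_j(j-1-m)_+=\binom{\delta-m}{2}$ edges are missing inside the sequence.

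Let $x$ be a node outside the sequence. A neighbor $v_i$ of $x$ with witness $\ell$ has $d(\ell,v_i)-d(\ell,x)\in\{-1,0,1\}$. The values $-1$ and $0$ each occur at most once per leader. The value $1$ can occur only for the last neighbor of $x$ in the sequence, since a later neighbor would be at distance at least $d(\ell,x)+2$ from $\ell$. So $x$ has at most $2m+1$ neighbors in the sequence, which gives the second term of $\Psi$. \qed

\section{Densest Completely Controllable Networks}
\label{sec:full}
Positive weights allow networks that neither certificate detects. Remove a perfect matching from $K_6$, and choose one leader from each removed edge. The leader--follower block of $\LL_w$ has zero diagonal and negative entries elsewhere. Its determinant is a sum of two negative terms, so $\gamma=6$, although no leader can force.

To cover such networks, we replace forcing by a coloring condition, in the spirit of the sign-solvability criteria in \cite{brualdi}. A family of nonempty sets is \emph{2-colorable} if the elements can be given two colors so that every member contains both.

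\begin{lem}
\label{lem:color}
Suppose that $\gamma(\G)=n$ and $\V_\ell\subseteq Z\subsetneq\V$. Then the family of nonempty sets $\N_z\setminus Z$, $z\in Z$, is not 2-colorable.
\end{lem}

\emph{Proof:}
Suppose it is. Label the nodes outside $Z$ by $\pm1$ according to a 2-coloring, and label $Z$ by $0$. Direct each edge with unequal end labels from the larger label to the smaller. Put a positive flow on these edges as follows. An edge from $+1$ to $-1$ carries one unit. A node $z\in Z$ with neighbors outside $Z$ has both incoming and outgoing edges. Divide one unit equally among the former, and one unit among the latter. The net outflow $b_v$ is then zero for $v\in Z$.

Let $C$ be a component of the subgraph induced by the label $+1$, or of that induced by $-1$. Since $\G$ is connected, the mean of $b$ on $C$ is nonzero and has the sign of the label. Let $L_C$ be the unweighted Laplacian of $C$, and put
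\[
x_C=(I-tL_C)^{-1}b_C.
\]
As $t\to\infty$, each entry of $x_C$ tends to that mean. Fix a large $t$ and put $x=0$ on $Z$. Then the sign of each $x_v$ is its label.

Give weight $t$ to edges with equal end labels. Give a directed edge from $u$ to $v$ its flow divided by $x_u-x_v>0$. Then $\LL_wx$ vanishes on $Z$, and equals $tL_Cx_C+b_C=x_C$ on each $C$. So $x$ is an eigenvector of $\LL_w$ with $\B^Tx=0$, contradicting $\gamma(\G)=n$. \qed

The first assertion of the next lemma is due to Seymour \cite{seymour}. We include his short argument.

\begin{lem}
\label{lem:hyper}
Let $\mathcal F$ be a minimal family of nonempty sets that is not 2-colorable, and let its union have $b$ elements. Then $|\mathcal F|\ge b$ and
\[
\sum_{F\in\mathcal F}(b-|F|)\ge\binom b2 .
\]
\end{lem}

\emph{Proof:}
If $|\mathcal F|<b$, some nonzero real vector $x$ on the union sums to zero on every member. Color its support by sign. Each member that meets the support gets both colors. The other members form a proper subfamily and can be colored separately. This contradiction shows that $|\mathcal F|\ge b$.

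Let $E$ be a largest member, and let $s=|E|$. We claim that each $v\in E$ has a member $F_v$ with $F_v\cap E=\{v\}$. If $s=1$, take $F_v=E$. Otherwise, take a 2-coloring of $\mathcal F\setminus\{E\}$, in which $E$ must be monochromatic, and flip the color of $v$. Some other member becomes monochromatic, and it meets $E$ only in $v$.

The $s$ distinct sets $F_v$ each omit at least $s-1$ elements. There are at least $b-s$ other members, and each omits at least $b-s$ elements. So the sum is at least
\[
s(s-1)+(b-s)^2=\binom b2+\frac{(2s-b)(2s-b-1)}{2}.
\]
A product of two consecutive integers is nonnegative. \qed

\emph{Proof of Theorem \ref{thm:main}(ii):}
Let $\gamma(\G)=n$, and start with $Z=\V_\ell$. While $r=|\V\setminus Z|$ is positive, use Lemma \ref{lem:color} to choose a minimal set $R\subseteq Z$ whose sets $\N_z\setminus Z$ are nonempty and form a family that is not 2-colorable. Let $Y$ be their union, and let $b=|Y|$. No node of $R$ has a neighbor outside $Z\cup Y$. By Lemma \ref{lem:hyper}, the number of missing edges between $R$ and $\V\setminus Z$ is at least
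\[
\binom b2+b(r-b)=\binom r2-\binom{r-b}{2}.
\]
Replace $Z$ by $Z\cup Y$ and repeat.

The sets $R$ of different rounds are disjoint, because a used node has no neighbors outside any later $Z$. A missing edge is counted only in a round whose set $R$ contains the end that entered $Z$ first. Hence none is counted twice, and the sum telescopes to $\me(\G)\ge\binom{n-m}{2}$. Part (i) gives equality. \qed

\section{Densest Partially Controllable Networks}
\label{sec:partial}
When $\delta<n$, one uncontrollable mode is not enough. We need $n-\delta+1$ of them under a single choice of weights. An eigenvalue of multiplicity $k$ supplies at least $k-m$, so we construct weights with many multiple eigenvalues. Throughout this section, $m$ is fixed.

\subsection{Stable Eigenvalue Multiplicities}
To handle edge contractions, we give the nodes masses $\mu_v>0$ and equip $\R^\V$ with the inner product $\langle x,x'\rangle=\sum_v\mu_vx_vx'_v$. For $w\in\R^\E$, define a self-adjoint operator $A(w)$ by
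\begin{equation}
\label{eq:form}
\langle x,A(w)x'\rangle=\sum_{uv\in\E}w_{uv}(x_u-x_v)(x'_u-x'_v).
\end{equation}
With unit masses, $A(w)=\LL_w$. For a self-adjoint $X$ and a subspace $U$, let $X|_U$ be the restriction of the bilinear form of $X$ to $U$. It belongs to the space $\mathrm{Sym}(U)$ of symmetric forms on $U$.

\begin{definition}(\emph{Stable weighting and cost})
Consider positive weights $w$ and a possibly empty list of distinct positive eigenvalues of $A(w)$, with eigenspaces $U_1,\dots,U_r$. They form a \emph{stable weighting} if the linear map
\[
z\in\R^\E\;\longmapsto\;(A(z)|_{U_j})_j\in\textstyle\bigoplus_j\mathrm{Sym}(U_j)
\]
is onto. Its \emph{cost} is $n-\sum_j(\dim U_j-m)$. Let $\kappa(\G)$ be the least integer such that, for every choice of masses, $\G$ has a stable weighting of cost at most $\kappa(\G)$.
\end{definition}

Stability is a version, with masses and selected eigenvalues, of the strong spectral property \cite{barrett,catral}. The empty list shows that $\kappa(\G)\le n$. The controllable subspace is the direct sum of the projections of the range of $\B$ onto the eigenspaces of $\LL_w$, and each projection has dimension at most $m$. Therefore
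\begin{equation}
\label{eq:gk}
\gamma(\G)\le\kappa(\G),
\end{equation}
wherever the leaders are. The next two lemmas are standard in this method.

\begin{lem}
\label{lem:persist}
Let $X(t,y)$ be a smooth family of self-adjoint operators, with $t$ real and $y$ a vector. Let $\lambda_1,\dots,\lambda_r$ be distinct eigenvalues of $X(0,y_0)$, with eigenspaces $U_j$. Suppose that $z\mapsto(\partial_yX[z]|_{U_j})_j$ is onto at $(0,y_0)$. Then for all small $t$ there is $y(t)$, tending to $y_0$ as $t\to0$, such that each $\lambda_j$ has the same multiplicity in $X(t,y(t))$, and the corresponding map at $(t,y(t))$ is onto.
\end{lem}

\emph{Proof:}
With respect to $U_j\oplus U_j^\perp$, write
\[
X-\lambda_jI=\begin{bmatrix}P_j&Q_j\\Q_j^T&R_j\end{bmatrix},\qquad \Phi_j=P_j-Q_jR_j^{-1}Q_j^T.
\]
At $(0,y_0)$, the blocks $P_j$ and $Q_j$ vanish and $R_j$ is invertible, so $\partial_y\Phi_j[z]=\partial_yX[z]|_{U_j}$. Nearby, $\lambda_j$ keeps its multiplicity exactly when $\Phi_j=0$. The implicit function theorem solves these equations simultaneously. The eigenspaces are the graphs of $-R_j^{-1}Q_j^T$ and vary continuously, so the map remains onto. \qed

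\begin{lem}
\label{lem:basic}
Adding edges does not increase $\kappa$. For every node $v$, $\kappa(\G)\le\kappa(\G-v)+1$. Every complete graph has $\kappa\le m+1$.
\end{lem}

\emph{Proof:}
For the first claim, give the new edges a small weight $t>0$ and apply Lemma \ref{lem:persist}, with the old weights as $y$. For the second, add $v$ as an isolated node, which leaves the eigenspaces of positive eigenvalues unchanged, and then add its edges.

On a complete graph with $n\ge2$, take $w_{uv}=\mu_u\mu_v/\sum_a\mu_a$. Then $A(w)$ is the orthogonal projection onto the complement $U$ of the constant vectors. Since $A(z)$ annihilates constants, the map $z\mapsto A(z)|_U$ is injective. It is onto because both spaces have dimension $\binom n2$. The cost is $m+1$. \qed

\subsection{Contracting a Matching}
As in \cite{cdv,barrett}, a very heavy edge behaves like a contracted edge and contributes one large eigenvalue. We show that the large eigenvalues of many heavy edges can be made equal, while the multiplicities obtained for the contracted graph are kept.

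\begin{definition}(\emph{Linked pairs})
Two disjoint pairs of nodes are \emph{linked} if a node of one pair is adjacent to both nodes of the other.
\end{definition}

\begin{prop}
\label{prop:match}
Let $M=\{u_1v_1,\dots,u_hv_h\}$ be a matching in $\G$. Let $\HH$ be a spanning subgraph of the simple graph $\G/M$ obtained by contracting $M$. Suppose that whenever two edges $u_iv_i$ and $u_jv_j$ are not linked, the two contracted nodes are nonadjacent in $\HH$, and $u_iv_j$ or $u_jv_i$ is an edge of $\G$. Then
\[
\kappa(\G)\le\kappa(\HH)+m+1 .
\]
If every two edges of $M$ are linked, then $\kappa(\G)\le\kappa(\HH)+m$.
\end{prop}

\emph{Proof:}
By Lemma \ref{lem:basic}, we may add edges to $\HH$ and delete edges from $\G$. So assume that linked edges give adjacent nodes of $\HH$, and that $\G$ has only the following edges:
\begin{itemize}
\item the matching $M$;
\item for linked $i,j$, two edges that show they are linked;
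\item for unlinked $i,j$, one edge $u_iv_j$ or $u_jv_i$;
\item one preimage of each remaining edge of $\HH$.
\end{itemize}
Fix masses on $\G$. Give each contracted node the sum of the masses of its two nodes.

\emph{Step 1: coordinates.}
Let $\phi_i$ be the unit vector supported on $\{u_i,v_i\}$ that is orthogonal to constants and has $\phi_i(u_i)>0>\phi_i(v_i)$. Let $\Pi$ be the orthogonal projection onto the span of the $\phi_i$. Then $\Pi=A(g)$, where $g_{u_iv_i}=\mu_{u_i}\mu_{v_i}/(\mu_{u_i}+\mu_{v_i})$ and $g$ vanishes outside $M$. The kernel of $\Pi$ consists of the vectors that are constant on each edge of $M$. We identify it isometrically with the space of vectors on $\HH$.

For $y\in\R^\E$, let $S(y)$ and $T(y)$ be the diagonal blocks of $A(y)$ on the kernel and the range of $\Pi$. In the basis $(\phi_i)$, equation \eqref{eq:form} gives
\[
T_{ij}(y)=-\sum y_{ab}\,\phi_i(a)\phi_j(b)\qquad(i\ne j),
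\]
where the sum is over edges $ab$ with $a\in\{u_i,v_i\}$ and $b\in\{u_j,v_j\}$. For linked $i,j$ there are two terms, with coefficients of opposite signs. For unlinked $i,j$ there is one term, with a positive coefficient. The weight $y_{u_iv_i}$ occurs only in $T_{ii}$, with a positive coefficient.

For each edge of $\HH$, let $w$ record the total $y$-weight of its preimages. The observations above show that $y\mapsto(w,T)$ is a linear bijection, where $T$ ranges over all symmetric $h\times h$ matrices. In these coordinates,
\[
S=A_\HH(w)+N(T),
\]
where $N$ is linear and depends only on the entries $T_{ij}$ for unlinked $i\ne j$.

\emph{Step 2: the limiting blocks.}
Take a stable weighting $w_0$ of $\HH$ of cost at most $\kappa(\HH)$, with eigenvalues $\lambda_1,\dots,\lambda_r$. Set $T=-I+\eta J$, where $J$ is the all-ones matrix. If all pairs are linked, take $\eta=0$ and $w=w_0$. Otherwise, apply Lemma \ref{lem:persist} to $A_\HH(w)+\eta N(J)$. It gives a small $\eta\in(0,1/h)$ and $w$ near $w_0$ such that $S$ retains the multiplicities of the $\lambda_j$, and variations of $w$ still map onto the forms on their eigenspaces.

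Let $y_0$ correspond to $(w,T)$. For small $\eta$, it is positive outside $M$. Indeed, the edge for an unlinked pair gets a positive multiple of $\eta$. The two edges for a linked pair satisfy $y_1+y_2=w_{ij}$ and $c_1y_1-c_2y_2=\eta$, with fixed $c_1,c_2>0$.

Thus $S(y_0)$ is positive semidefinite, while $T(y_0)$ is negative definite. The latter has eigenvalue $-1$ with multiplicity $k=h$ if $\eta=0$, and $k=h-1$ otherwise. The family $S(y)\oplus T(y)$ satisfies the surjectivity hypothesis of Lemma \ref{lem:persist} at $y_0$, for the eigenvalues $\lambda_1,\dots,\lambda_r,-1$. To see this, vary $T$ to obtain the required form for $-1$, and then vary $w$ to obtain the others.

\emph{Step 3: finite weights.}
For $(t,y)$ near $(0,y_0)$, let $P$ be the spectral projection of $\Pi+tA(y)$ for its eigenvalues near $1$. Let $O(t,y)$ be the orthogonal polar factor of $P\Pi+(I-P)(I-\Pi)$. Then $O$ is smooth, $O(0,y)=I$, and $O\Pi=PO$. Consequently,
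\[
O^{-1}(\Pi+tA(y))\,O=\Pi+tX(t,y),
\]
where $X$ is smooth and commutes with $\Pi$. Differentiating at $t=0$ gives $X(0,y)=A(y)+[\Pi,\partial_tO]$. The commutator has zero diagonal blocks, so $X(0,y)=S(y)\oplus T(y)$.

Apply Lemma \ref{lem:persist} to $X$, and take $t>0$ small and $y=y(t)$. The weights $g/t+y$ are positive, and
\begin{equation}
\label{eq:conj}
A(g/t+y)=O\,\bigl(X(t,y)+\Pi/t\bigr)\,O^{-1}.
\end{equation}
The eigenspaces of $X$ for the $\lambda_j$ lie in the kernel of $\Pi$, and the one for $-1$ lies in its range. Hence \eqref{eq:conj} has each $\lambda_j$ with its old multiplicity, and has the new eigenvalue $1/t-1$ with multiplicity $k$.

Identity \eqref{eq:conj} holds for all $y$ near $y_0$. Differentiating it in a direction $z$ gives
\[
O^{-1}A(z)O=\partial_yX[z]+\bigl[O^{-1}\partial_yO[z],\,X+\Pi/t\bigr].
\]
The form of the commutator vanishes on every eigenspace of $X+\Pi/t$. So the weighting is stable. Its cost is at most $\kappa(\HH)+h-(k-m)$, as required. \qed

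\begin{cor}
\label{cor:absorb}
If a nonempty set $Y$ of nodes has at least $|Y|$ common neighbors, then $\kappa(\G)\le\kappa(\G-Y)+m+1$.
\end{cor}

\emph{Proof:}
Match $Y=\{v_1,\dots,v_h\}$ to distinct common neighbors $u_1,\dots,u_h$. Take $\HH=\G-Y$, identifying the $i$th contracted node with $u_i$. All edges $u_iv_j$ are present. If $u_i$ and $u_j$ are adjacent, the two matching edges are linked. So Proposition \ref{prop:match} applies. \qed

\subsection{Graphs with Linearly Many Missing Edges}
The next result gives the exact threshold $2m+1$. After deleting a few nodes, we contract one matching and obtain a complete graph. The contraction costs $m$, and the complete graph costs $m+1$.

We use the following form of the local lemma \cite{alon}. Suppose each of finitely many events depends on at most two of a set of independent variables. If the events involving any one variable have total probability at most $1/8$, then all the events can be avoided. This follows from the general local lemma by assigning to each event twice its probability.

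\begin{prop}
\label{prop:linear}
Let $a\ge1$ be an integer and let $0<\eps<1$. If $n$ is sufficiently large in terms of $a$ and $\eps$, and $\me(\G)\le(a-\eps)n$, then $\kappa(\G)\le2m+a$.
\end{prop}

\emph{Proof:}
Put $D=\lceil4a^2/\eps\rceil$ and $\beta=1/(200D)$. Call a node \emph{light} if it has at most $D$ non-neighbors, and \emph{heavy} otherwise.

\emph{Step 1: a clique that every remaining node mostly sees.}
There are at most $2an/D\le\eps n/(2a)$ heavy nodes. At most $\me(\G)/a\le n-\eps n/a$ light nodes have $a$ or more heavy non-neighbors. So at least $\eps n/(2a)$ light nodes have at most $a-1$ heavy non-neighbors. Among these, greedily choose a clique $Q$ of size at least $\eps n/(2a(D+1))$.

Start with $Z=\emptyset$. While some $z\notin Z$ has more than $\beta|Q|$ non-neighbors in $Q$, add $z$ to $Z$ and replace $Q$ by those non-neighbors. For large $n$, we have $\beta|Q|>D$ in each of the first $a$ rounds, so the chosen nodes are heavy. They are non-neighbors of every node that remains in $Q$. Hence an $a$th round is impossible.

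We finish with $|Z|\le a-1$ and $|Q|=\Omega(n)$. Delete $Z$. Every remaining node has at most $\beta|Q|$ non-neighbors in $Q$.

\emph{Step 2: matching the exceptional nodes.}
Split $Q$ into $Q_1$ and $Q_2$, with $|Q_1|=\lceil n^{4/5}\rceil$, so that the non-neighbors of any node form at most a fraction $2\beta$ of each part. A random split has this property for large $n$, by Hoeffding's inequality and a union bound. Let $q_u$ be the sum of these two fractions for node $u$. Then $q_u\le4\beta$, and $\sum_uq_u\le2D$ because the nodes of $Q$ are light.

Let $W_1$ be the set of nodes with more than $n^{1/4}$ non-neighbors. Let $W_2$ be the set of other nodes that have a non-neighbor in $Q_1$. Both sets are disjoint from $Q$. Since $|W_1|\le2an^{3/4}$ and $|W_2|\le D|Q_1|$, we have $|W_i|=o(|Q_i|)$ for $i=1,2$.

For each $u\in W_i$, choose a partner $u'\in Q_i$ uniformly and independently. The bad events, for distinct $u,v\in W_1\cup W_2$, are that $uu'$ is missing, that $u'=v'$, and that both $uv'$ and $vu'$ are missing. Those involving a given $u$ have total probability at most
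\[
q_u+o(1)+q_u\sum_vq_v\le12\beta D+o(1)<1/8 .
\]
So all of them can be avoided. The pairs $uu'$ then form a matching. Since $Q$ is a clique, every two of them are linked.

\emph{Step 3: matching the rest.}
Let $R$ be the set of unmatched nodes. If $|R|$ is odd, remove from $R$ an unmatched node $z_0\in Q_1$. Then $|R|=n-o(n)$. Every node of $R$ has at most $n^{1/4}$ non-neighbors, and none of them is in $Q_1$.

We use a switching argument of the kind used for graph packing in \cite{sauer}. Partition $R$ into pairs, and consider these together with the pairs of Step 2. A \emph{defect} is either a pair that is not an edge, or two pairs that are not linked. Choose the partition with the fewest defects. Note that two pairs are unlinked exactly when two disjoint missing edges run between them.

A pair $uu'$ with $u\in W_1$ is in no defect, because $u'$ is adjacent to all of $R$. On the nodes of all other pairs, form an auxiliary graph whose edges are these pairs and the missing edges of $\G$. Its maximum degree is at most $n^{1/4}+1$.

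Suppose there is a defect. It involves a pair $\{u,u'\}\subseteq R$. Only $O(n^{3/4})$ nodes are within auxiliary distance three of this pair. Choose a pair $\{x,x'\}\subseteq R$ that contains none of them, and replace the two pairs by $\{u,x\}$ and $\{u',x'\}$.

Both new pairs are edges of $\G$. Each is linked to every unchanged pair, since otherwise an auxiliary path of length three would join its two nodes. The new pairs are also linked to each other, unless both $uu'$ and $xx'$ are missing. In that case, at least two defects have been removed and only one created. In either case the number of defects decreases, a contradiction.

Thus the pairs form a matching $M$ in which every two edges are linked. The graph $(\G-Z)/M$ is complete, because $z_0$, if present, has a neighbor in every pair. Lemma \ref{lem:basic} and Proposition \ref{prop:match} give
\[
\kappa(\G)\le|Z|+m+(m+1)\le2m+a .
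\]
\qed

\subsection{Graphs of Arbitrary Density}
Next, we show that only nodes of low degree contribute substantially to $\kappa$. The other nodes are removed in large groups by Corollary \ref{cor:absorb}.

\begin{prop}
\label{prop:general}
For $0<\eps<1$ there is a constant $C=C(m,\eps)$ with the following property. If $\G$ has $\alpha$ nodes of degree less than $\eps n$, then
\[
\kappa(\G)\le\alpha+\eps\,\me(\G)/n+C .
\]
\end{prop}

\emph{Proof:}
Put $\rho=\me(\G)/n<n/2$, and define
\begin{gather*}
h=\lceil72(m+1)/\eps\rceil,\qquad k=\lceil4h/\eps\rceil,\\
K=\max\{64/\eps^3,\;4h2^k/\eps\}.
\end{gather*}
By Proposition \ref{prop:linear} and the bound $\kappa\le n$ for small graphs, there is a constant $C_0$ that bounds $\kappa$ on all graphs with at most $8K$ missing edges per node. We may therefore assume that $\rho\ge K$. Let $s=\lceil Kn/\rho\rceil$. Then $K\le s\le n$ and $s\le2Kn/\rho$.

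\emph{Step 1: a random core.}
Let $X$ be a uniformly random set of $s$ nodes. Let $q_v$ be the fraction of $X$ formed by non-neighbors of $v$, and let $p_v$ be its expectation. Then $\sum_vp_v=2\rho$, and the variance of $q_v$ is at most $p_v/s$. The expected number of missing edges inside $X$ is at most $\rho s^2/n\le2Ks$.

Call $v$ \emph{unlucky} if its degree is at least $\eps n$ but $q_v>1-\eps/2$. Such a node has $p_v\le1-\eps$. By Chebyshev's inequality, the expected number of unlucky nodes is at most $8\rho/(\eps^2s)\le\eps\rho/8$. Three applications of Markov's inequality give a set $X$ with at most $\eps\rho/2$ unlucky nodes and
\[
\me(\G[X])\le8Ks,\qquad\sum_vq_v\le8\rho .
\]
In particular, $\kappa(\G[X])\le C_0$. Delete all nodes outside $X$ that have $q_v>1-\eps/2$. By Lemma \ref{lem:basic}, this costs at most $\alpha+\eps\rho/2$.

\emph{Step 2: bundles.}
Give each remaining node $v\notin X$ the load $q_v+\rho/n$. The total load is at most $9\rho$. Each node of load at least $1/4$ forms a \emph{bundle} on its own. Group the others greedily into bundles of load in $[1/4,1/2)$, with at most one bundle of smaller load left over.

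There are at most $36\rho+1$ bundles, and each has at most $n/\rho$ nodes. Each also has at least $\eps s/2$ common neighbors in $X$. For a single node, this holds because $q_v\le1-\eps/2$. For any other bundle, it holds because the sum of its $q_v$ is less than $1/2$.

\emph{Step 3: removing $h$ bundles at a time.}
We count as in \cite{kst}. Consider any $k$ bundles. On average, a node of $X$ is a common neighbor for at least $\eps k/2$ of them. So at least a fraction $\eps/2-h/k\ge\eps/4$ of $X$ consists of common neighbors for at least $h$ bundles. Hence some $h$ of the bundles together have at least
\[
\frac{\eps s}{4\cdot2^k}\ge\frac{hn}{\rho}
\]
common neighbors in $X$. By Corollary \ref{cor:absorb}, deleting their union costs at most $m+1$.

Repeat until fewer than $k$ bundles remain. Delete these one at a time by the same corollary, which applies since $\eps s/2\ge n/\rho$. The total cost of the bundles is at most
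\[
(m+1)\Bigl(\frac{36\rho+1}{h}+k\Bigr)\le\frac{\eps\rho}{2}+(m+1)(k+1).
\]
Only $\G[X]$ is left, so $C=C_0+(m+1)(k+1)$ suffices. \qed

\subsection{The Number of Missing Edges}
\emph{Proof of Theorem \ref{thm:main}(iii):}
It suffices to prove the bound with the factor $1-5\eps$, for $0<\eps<1/5$. Let $C$ be given by Proposition \ref{prop:general}. Let $\gamma(\G)\ge\delta\ge2m+2$, so that $\kappa(\G)\ge\delta$ by \eqref{eq:gk}.

First suppose that $\delta<C/\eps$. Put $a=\delta-2m-1\ge1$, which takes only finitely many values. Since $\kappa(\G)>2m+a$, Proposition \ref{prop:linear} gives $\me(\G)>(a-\eps)n$ for large $n$. As $\Psi\le an+\delta^2$, we obtain $\me(\G)\ge(1-2\eps)\Psi$ for large $n$.

Now suppose that $\delta\ge C/\eps$. Let $\pi(k)=kn-k(k+1)/2$ be the number of node pairs that meet a given set of $k$ nodes. The construction in Section \ref{sec:pmi} shows that $\Psi\le\pi(\delta)\le\delta n$. We may assume that $\me(\G)\le\Psi$. Proposition \ref{prop:general} then gives
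\[
\alpha\ge\delta-\eps\delta-C\ge(1-2\eps)\delta .
\]
Choose $k=\lceil(1-2\eps)\delta\rceil\le\delta$ nodes of degree less than $\eps n$. At most $\eps\delta n$ edges meet them. The function $\pi$ is concave with $\pi(0)=0$, and $\pi(\delta)\ge\delta(n-1)/2\ge\delta n/3$. Therefore
\begin{align*}
\me(\G)&\ge\pi(k)-\eps\delta n\\
&\ge(1-2\eps)\pi(\delta)-3\eps\pi(\delta)\ge(1-5\eps)\Psi .
\end{align*}
\qed

This proof uses the leaders only through \eqref{eq:gk}. The same lower bound therefore holds for every input matrix with $m$ columns, even if each input acts on many nodes.

\section{Evaluation of Distance Preserving Augmentation}
\label{sec:eval}
Theorem \ref{thm:main} compares the best networks of two classes. On a particular input, preserving distances can still waste edges. Both algorithms of \cite{source} take a longest PMI sequence and preserve all distances from the leaders to its nodes. When the sequence has length $n$, we can determine their worst-case loss.

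\begin{prop}
Let $1\le m<n$. For every network with a PMI sequence of length $n$, the optimum of the edge augmentation problem with $\delta=n$ has exactly $mn-\binom{m+1}{2}$ edges and can be found in polynomial time. This is at most $m$ times the number of edges returned by either algorithm of \cite{source}. For each fixed $m\ge2$, the ratio tends to $m$ on a family of trees.
\end{prop}

\emph{Proof:}
Theorem \ref{thm:main}(ii) gives the upper bound on the optimum. A PMI sequence of length $n$ implies that the leaders form a zero forcing set \cite[Theorem 3.4]{comparison}. We use the undirected analogue of the completion in \cite{directed}.

Perform the forces one at a time, and call a black node \emph{active} if it has not yet forced. There are always $m$ active nodes. Join the leaders pairwise, and join each newly forced node to the $m$ nodes that were active just before it was forced. The new graph contains $\G$, because a node that has forced has no white neighbors. The same forces remain valid, so $\gamma=n$. The number of edges is $\binom m2+m(n-m)=mn-\binom{m+1}{2}$. This is at most $m(n-1)$, while every connected output has at least $n-1$ edges.

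For the last claim, join $m$ paths of length $k$ at a common end, and make the other ends the leaders. Here $n=mk+1$. List the paths in turn, each from its leader inward, and put the center last. This is a PMI sequence of length $n$, so the algorithms preserve all distances from the leaders. Any two nodes lie on a common shortest path that starts at a leader. Hence every new edge shortens one of these distances, and the algorithms return the $n-1$ original edges. Let $k\to\infty$. \qed

\section{Conclusion}
\label{sec:con}
We bounded the number of edges that an undirected, positively weighted Laplacian network can have at a given dimension of SSC. A band graph with one node expanded into a clique is optimal among networks certified by distances. It remains optimal for the true dimension when $\delta=n$. For fixed $m$, it also has asymptotically the fewest missing edges throughout $2m+2\le\delta\le n$.

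We have not shown that $f=\Psi$ exactly when $\delta<n$, and the asymptotic result does not cover a growing number of leaders. The range $0<n-\delta=o(n)$ is of particular interest, since there our estimate of the missing edges bounds the number of present edges only by $o(n^2)$.

\end{document}
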